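# Convergence of Actor-Mimic by Balancing Flows Across Cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that imitates an expert on the states it visits itself changes its training distribution with every update. Parisotto, Ba and Salakhutdinov state that this process, in the linear version of their Actor-Mimic method, converges to a unique policy when the exploration operator is Lipschitz. We give a short, self-contained convergence proof. It sorts the states by the ratio of two stationary distributions and balances the flow across each resulting cut, which removes the need for a Markov chain perturbation theorem. The published statement needs one correction: the Lipschitz constant must be small enough, and a two-state example shows that the statement is false otherwise. Our threshold is explicit and does not depend on the transition probabilities or the expert. For two actions and strong regularization, it is optimal up to an absolute constant.

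## 1 Introduction

Actor-Mimic (Parisotto et al., 2016) trains one student policy to reproduce the action probabilities of several experts, using states that the student generates. Its main theoretical result, Theorem 1 of that paper, concerns a linear student. It asserts that alternately collecting states and refitting the student converges almost surely to a unique solution. The hypotheses are that the induced Markov chains are irreducible and aperiodic, and that the operator turning Q-values into a policy is Lipschitz with some constant $c_\epsilon$.

Read with $c_\epsilon$ arbitrary, this statement is false, and both convergence and uniqueness can fail (Section 5). The published proof does restrict $c_\epsilon$ in its last step, but it writes a lower bound where a contraction needs an upper bound. The result of Perkins & Precup (2002), on which it is modelled, requires a sufficiently small constant. We prove the theorem with this necessary restriction, for every finite MDP satisfying the hypotheses, every feature map, every expert and every positive weight decay.

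The main work in such a proof is to control how the stationary distribution moves with the policy. The original argument imports an eigenvalue perturbation bound for this. Later contraction theorems (Lee et al., 2019; Perdomo et al., 2020) take the control as a hypothesis. Our contribution is to obtain it in a few lines from the fact that a stationary chain enters a set as often as it leaves it. The whole contraction then follows from two short estimates, both proved here. It uses no eigenvalues, matrix inverses, mixing times, compactness argument or softmax Jacobian.

## 2 Background: Stationary Distributions

Consider a Markov decision process (MDP) with a finite set $\mathcal S$ of $n\ge2$ states, a finite action set $\mathcal A$ and transition probabilities $\mathcal T(s'|s,a)$. A policy $\pi$ induces the transition matrix
$$T_\pi(s,s')=\sum_a\pi(a|s)\,\mathcal T(s'|s,a).$$
When $T_\pi$ is irreducible, it has a unique stationary distribution $d_\pi$, whose entries are all positive.

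If $d$ is stationary for $T$ and $B\subseteq\mathcal S$, then
$$\sum_{i\in B,\;j\notin B}d_iT_{ij}=\sum_{i\in B,\;j\notin B}d_jT_{ji},\tag{1}$$
because both sides equal $\sum_{i\in B}d_i-\sum_{i,i'\in B}d_iT_{ii'}$.

A policy is *$\epsilon$-soft*, for $0<\epsilon\le1$, if $\pi(a|s)\ge\epsilon/|\mathcal A|$ for all $s$ and $a$. This is the case for any agent that acts uniformly at random with probability $\epsilon$. All $\epsilon$-soft policies have the same possible transitions. Hence if one of them induces an irreducible aperiodic chain, they all do.

We write $\|\cdot\|$ for the Euclidean (Frobenius) norm, $\|\cdot\|_1$ for the sum of absolute entries and $\|\cdot\|_\infty$ for the largest absolute entry.

## 3 Actor-Mimic

### 3.1 Policy Regression Objective

Each state has features $\phi(s)\in\mathbb R^K$, which form the rows of a matrix $\Phi$. Put $R=\max_s\|\phi(s)\|$. A parameter $\theta\in\mathbb R^{K\times|\mathcal A|}$ gives Q-values $\Phi\theta$, with $\|\Phi\theta\|_\infty\le R\|\theta\|$, and a softmax policy $p(a|s;\theta)\propto\exp(\phi(s)^T\theta_a)$. The cross-entropy against the expert $\pi_E$ at state $s$ is
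$$\ell_s(\theta)=\log\sum_a e^{\phi(s)^T\theta_a}-\sum_a\pi_E(a|s)\,\phi(s)^T\theta_a .$$
This function is convex. It is also $\sqrt2R$-Lipschitz, since its gradient is $\phi(s)\big(p(\cdot|s;\theta)-\pi_E(\cdot|s)\big)^T$ and two probability vectors are at distance at most $\sqrt2$.

For a weight decay $\lambda>0$, the objective under the sampling policy $\pi$ is
$$L_\pi(\theta)=\sum_s d_\pi(s)\,\ell_s(\theta)+\frac\lambda2\|\theta\|^2.$$
The factor $\frac12$ matches the update in Eq. (8) of Parisotto et al. Being $\lambda$-strongly convex, $L_\pi$ has a unique minimizer $\theta_\pi$, and
$$L_\pi(\theta)-L_\pi(\theta_\pi)\ge\frac\lambda2\|\theta-\theta_\pi\|^2\qquad\text{for all }\theta.\tag{2}$$

### 3.2 Exploration Operator

The agent acts through an operator $\Gamma$ that maps Q-values to $\epsilon$-soft policies. We say that $\Gamma$ is $c_\epsilon$-Lipschitz if
$$\|\Gamma(Q)-\Gamma(Q')\|_\infty\le c_\epsilon\|Q-Q'\|_\infty.$$
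Parisotto et al. describe $\Gamma$ as $\epsilon$-greedy. An exact greedy choice is discontinuous at ties, so their Lipschitz hypothesis requires some smoothing. Our definition allows any smoothing that keeps the uniform exploration. Section 4.3 also covers operators that do not keep it.

## 4 Convergence Properties of Actor-Mimic

### 4.1 Stochastic Stationary Policy

While following a fixed policy $\pi$, the agent visits states $s_1,s_2,\dots$ and makes the updates
$$\theta_{t+1}=\theta_t-\alpha_t\big(\nabla\ell_{s_t}(\theta_t)+\lambda\theta_t\big).\tag{3}$$
The step sizes are deterministic and positive, with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.

**Lemma 1.** *If $T_\pi$ is irreducible and aperiodic, then $\theta_t\to\theta_\pi$ almost surely, from any initial state and parameter. The same holds if the states are drawn independently from $d_\pi$, or if the expected gradient $\nabla L_\pi$ is used.*

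This standard fact says only that each round of training finds its minimizer. It plays no part in the contraction. We prove it in Appendix B for completeness.

### 4.2 Stochastic Adaptive Policy

The algorithm starts from an $\epsilon$-soft policy $\pi^1$. In round $k$ it runs Eq. (3) under $\pi^k$ to its limit $\theta^k$, and then sets $\pi^{k+1}=\Gamma(\Phi\theta^k)$. A *solution* is a pair $(\pi^*,\theta^*)$ with $\theta^*=\theta_{\pi^*}$ and $\pi^*=\Gamma(\Phi\theta^*)$. Appendix A proves the following.

**Theorem 1.** *Let $\Gamma$ be $c_\epsilon$-Lipschitz, and let the policies it produces induce irreducible aperiodic chains. Suppose that*
$$\beta:=\frac{4\sqrt2\,(n-1)\,|\mathcal A|\,R^2}{\epsilon\lambda}\;c_\epsilon<1.\tag{4}$$
*Then there is exactly one solution $(\pi^*,\theta^*)$. From any $\epsilon$-soft $\pi^1$, almost surely $(\pi^k,\theta^k)\to(\pi^*,\theta^*)$, with $\|\pi^k-\pi^*\|_\infty\le\beta^{k-1}$.*

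### 4.3 Problem-Dependent Guarantee

The original argument is phrased in terms of an unspecified sensitivity constant $c_D$ of the stationary distribution. Our proof also gives the result in that form. This form can improve on Eq. (4) for a particular MDP, and it needs no exploration floor.

**Proposition 1.** *Let $\Gamma$ be any $c_\epsilon$-Lipschitz operator whose policies, $\epsilon$-soft or not, induce irreducible aperiodic chains. Let $\mathcal C=\{\Gamma(\Phi\theta):\|\theta\|\le\sqrt2R/\lambda\}$, and let $c_D$ be the least constant such that $\|d_\pi-d_{\pi'}\|_1\le c_D\|\pi-\pi'\|_\infty$ on $\mathcal C$. Then $c_D$ is finite. If $\sqrt2R^2c_Dc_\epsilon<\lambda$, there is exactly one solution, and the algorithm converges to it almost surely from any policy produced by $\Gamma$.*

The proof is in Appendix C.

## 5 Counterexamples

We now show that a restriction on $c_\epsilon$ is unavoidable. Both examples have two actions, one feature $\phi(s)\in\{+1,-1\}$, and an expert that plays action 1 with the same probability $e\in\{\frac14,\frac34\}$ in every state.

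Let $w$ be the stationary mass of the states with feature $-1$. Write the minimizer as $(\theta_1,\theta_2)$, put $y=\theta_1-\theta_2$, and let $\sigma(y)=1/(1+\exp(-y))$. Adding the two components of $\nabla L_\pi=0$ gives $\theta_2=-\theta_1$. The first component then reads
$$\tfrac\lambda2y+(1-w)\big(\sigma(y)-e\big)-w\big(1-\sigma(y)-e\big)=0,$$
or equivalently
$$\tfrac\lambda2y+\sigma(y)-\tfrac12=\big(e-\tfrac12\big)(1-2w).$$
The left side has the sign of $y$ and absolute value at most $(\frac\lambda2+\frac14)|y|$. Setting $b=1/(4\lambda+2)$, we obtain
$$\big|w-\tfrac12\big|\ge\tfrac14\quad\Longrightarrow\quad |y|\ge b,\ \text{ and }y\text{ has the sign of }\big(e-\tfrac12\big)(1-2w).\tag{5}$$

Let $v=\epsilon/2$, and choose $u\in(v,1-v]$. Let $f$ equal $v$ on $(-\infty,-b]$, equal $u$ on $[b,\infty)$, and interpolate linearly in between. Define
$$\Gamma(Q)(1|s)=f\big(Q(s,1)-Q(s,2)\big).$$
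This operator produces $\epsilon$-soft policies and is Lipschitz with $c_\epsilon=(u-v)/b$.

Every $y\ge b$ yields the same policy $\pi^+$. It plays action 1 with probability $u$ where $\phi=+1$, and with probability $v$ where $\phi=-1$. Every $y\le-b$ yields the policy $\pi^-$, in which $u$ and $v$ are exchanged. Suppose that
$$w\ge\tfrac34\ \text{ under }\pi^+,\qquad w\le\tfrac14\ \text{ under }\pi^-.\tag{6}$$
Then Eq. (5) determines the behaviour of the algorithm:

- For $e=\frac34$, it sends $\pi^+$ to $\pi^-$ and $\pi^-$ to $\pi^+$, so convergence fails.
- For $e=\frac14$, it fixes both $\pi^+$ and $\pi^-$, so uniqueness fails.

It remains to build MDPs that satisfy Eq. (6).

### 5.1 Two States

Take any $\lambda>0$ and $\epsilon\le\frac12$, and set $u=1-\epsilon/2$. There are two states, with features $+1$ and $-1$. Action 1 switches state and action 2 stays. Every $\epsilon$-soft policy has a positive transition matrix, so its chain is irreducible and aperiodic. Under $\pi^+$ we have $w=u/(u+v)=u\ge\frac34$, and under $\pi^-$ we have $w=v\le\frac14$.

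All hypotheses of the published statement therefore hold, and its conclusion fails. On these orbits $\Gamma$ agrees with the exact $\epsilon$-greedy rule, so the failure is not caused by smoothing.

### 5.2 Many States

Take $n=2m$, any $\lambda>0$ and $\epsilon\le\frac16$, and set $u=(1+5/m)v\le\frac12$. Arrange the states in a directed cycle made of two blocks of length $m$, with features $+1$ and $-1$ respectively. Action 1 advances along the cycle, and action 2 returns to the first state of the current block. Every $\epsilon$-soft policy gives an irreducible chain with a self-loop, which is therefore aperiodic.

By Eq. (1), the same stationary flow $J$ leaves each block. Suppose that action 1 has probability $x$ in a block. The last state of the block has mass $J/x$, the one before it has mass $J/x^2$, and so on. The block thus has mass $JN(x)$, where $N(x)=\sum_{j=1}^mx^{-j}$. For $x\le\frac12$ we have $x^{-m}\le N(x)\le2x^{-m}$, so
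$$\frac{N(v)}{N(u)}\ge\frac12\Big(1+\frac5m\Big)^m\ge3.$$
This gives Eq. (6).

Here $R=1$ and $c_\epsilon=10\epsilon(2\lambda+1)/n$. For $\lambda\ge1$ it follows that $\beta\le240\sqrt2<340$. Thus, for two actions and $\lambda\ge R^2$, the threshold in Eq. (4) has the right dependence on $n$, $\epsilon$ and $\lambda$, up to an absolute constant.

## 6 Related Work

Proving that a round of policy improvement is a contraction is the strategy of Perkins & Precup (2002), who study Sarsa with $\epsilon$-soft policies. Parisotto et al. (2016) adapt it to policy regression. They combine a perturbation bound attributed to Seneta (1991), a Lipschitz bound for the softmax, and a three-term expansion of the stationarity equations. One of those terms is bounded by a multiple of the parameter distance being estimated, and absorbing it requires a further lower bound on $\lambda$. Comparing objective values avoids that term. This comparison, our Lemma 3, is the standard stability argument for regularized learning (Bousquet & Elisseeff, 2002).

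The closest general results are Proposition 1 of Lee et al. (2019), for on-policy imitation, and Theorem 3.5 of Perdomo et al. (2020), for repeated risk minimization. Both derive a contraction from strong convexity and an assumed bound on the effect of distribution shift. To apply either one here, that bound must still be proved. Perdomo et al. also show that retraining can diverge when the shift is large, as Cheng & Boots (2018) had done for value aggregation. Section 5 realizes this known phenomenon under the hypotheses of the Actor-Mimic theorem.

O'Cinneide (1993) showed that relative changes in transition probabilities control relative changes in stationary probabilities, with a constant depending only on the number of states. Up to a constant, Lemma 2 is a consequence of his theorem, so we do not claim the estimate itself as new. The theorem can also be derived from the spanning-tree formula for stationary distributions, or from derivative formulas involving hitting times (Thiede et al., 2015). Our proof needs neither. Its ingredients are classical: Eq. (1) appears in Kelly (1979), and ordering states by a density ratio is familiar from Lovász & Simonovits (1990). We do not know of an earlier proof of the estimate that combines the two.

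## 7 Discussion

Convergence of linear Actor-Mimic rests on two facts. Exploration limits how far the state distribution moves with the policy, and weight decay limits how far the fitted parameters move with the distribution. Flow balance proves the first directly and gives a threshold that can be checked without knowing the dynamics. Like the original result, ours concerns linear students trained to convergence in each round. We have not determined the best dependence on the number of actions, or the best threshold for small $\lambda$.

## Appendix A: Proof of Theorem 1

For two policies $\pi,\pi'$ with irreducible chains, write $T,T'$ for the transition matrices, $d,d'$ for the stationary distributions and $\theta,\theta'$ for the minimizers.

**Lemma 2.** *If $\pi$ and $\pi'$ are $\epsilon$-soft, then $\|d-d'\|_1\le4(n-1)\delta$, where $\delta=|\mathcal A|\,\|\pi-\pi'\|_\infty/\epsilon$.*

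*Proof.* By softness, each policy is entrywise at most $1+\delta$ times the other. The same is then true of $T$ and $T'$. Number the states so that the ratios $r_i=d'_i/d_i$ satisfy $r_1\ge\dots\ge r_n$.

Fix $1\le m<n$, and let $F$ be the common value of the two sides of Eq. (1) for $d$, $T$ and $B=\{1,\dots,m\}$. Irreducibility gives $F>0$. Applying Eq. (1) to $d'$ and $T'$,
$$\frac{r_mF}{1+\delta}\;\le\sum_{i\le m<j}d'_iT'_{ij}\;=\sum_{i\le m<j}d'_jT'_{ji}\;\le\;(1+\delta)\,r_{m+1}F.$$
So $r_{m+1}\ge(1+\delta)^{-2}r_m$. Since $d$ and $d'$ both sum to one, $r_1\ge1$. Hence every $r_i$ is at least $(1+\delta)^{-2(n-1)}\ge1-2(n-1)\delta$, and
$$\|d-d'\|_1=2\sum_id_i\max(1-r_i,0)\le4(n-1)\delta.\qquad\square$$

**Lemma 3.** $\lambda\|\theta-\theta'\|\le\sqrt2R\,\|d-d'\|_1$.

*Proof.* Apply Eq. (2) to $L_\pi$ at $\theta'$ and to $L_{\pi'}$ at $\theta$, and add. The weight decay terms cancel, leaving
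$$\lambda\|\theta-\theta'\|^2\le\sum_s(d_s-d'_s)\big(\ell_s(\theta')-\ell_s(\theta)\big)\le\sqrt2R\,\|d-d'\|_1\,\|\theta-\theta'\|.\qquad\square$$

**Theorem 1 (restated).** *Let $\Gamma$ be $c_\epsilon$-Lipschitz, let its policies induce irreducible aperiodic chains, and let Eq. (4) hold. Then there is exactly one solution. From any $\epsilon$-soft $\pi^1$, the algorithm converges to it almost surely, with $\|\pi^k-\pi^*\|_\infty\le\beta^{k-1}$.*

*Proof.* The map $G(\pi)=\Gamma(\Phi\theta_\pi)$ sends the closed set of $\epsilon$-soft policies into itself. By Lemmas 3 and 2,
$$\|G(\pi)-G(\pi')\|_\infty\le c_\epsilon R\,\|\theta-\theta'\|\le\frac{\sqrt2R^2c_\epsilon}{\lambda}\|d-d'\|_1\le\beta\,\|\pi-\pi'\|_\infty.\tag{7}$$
By Banach's fixed point theorem, $G$ has a unique fixed point $\pi^*$. Thus $(\pi^*,\theta_{\pi^*})$ is the unique solution.

There are countably many rounds, so by Lemma 1 it is almost sure that $\theta^k=\theta_{\pi^k}$ and $\pi^{k+1}=G(\pi^k)$ for all $k$. Eq. (7) then gives $\|\pi^k-\pi^*\|_\infty\le\beta^{k-1}$. Finally, Lemmas 2 and 3 show that $\pi\mapsto\theta_\pi$ is Lipschitz, so $\theta^k\to\theta_{\pi^*}$. $\square$

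## Appendix B: Proof of Lemma 1

This is a stochastic approximation argument (Robbins & Monro, 1951), with the usual martingale decomposition of Markov noise (Métivier & Priouret, 1984). We use two textbook facts:

- The rows of $T^j$ converge geometrically to the stationary distribution when $T$ is finite, irreducible and aperiodic.
- A martingale bounded in $L^2$ converges almost surely.

Write $T=T_\pi$, $g(s,\theta)=\nabla\ell_s(\theta)+\lambda\theta$ and $\xi(s)=g(s,\theta_\pi)$.

*The noise series converges.* We have $\sum_sd_\pi(s)\xi(s)=\nabla L_\pi(\theta_\pi)=0$. Hence $\|(T^j\xi)(s)\|\le C\rho^j$ for some $C$ and $\rho\in(0,1)$. Define
$$U_t=\sum_{j\ge0}\alpha_{t+j}\,(T^j\xi)(s_t).$$
Then $\|U_t\|\le C\sum_j\rho^j\alpha_{t+j}$. This deterministic bound is square-summable in $t$, by the triangle inequality in $\ell^2$. The Markov property gives
$$\alpha_t\xi(s_t)=(U_t-U_{t+1})+\big(U_{t+1}-\mathbb E[U_{t+1}\mid s_1,\dots,s_t]\big).$$
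The first terms telescope, and $U_t\to0$. The second terms are martingale differences with summable second moments. So $\sum_t\alpha_t\xi(s_t)$ converges almost surely, and its tails $W_t=\sum_{j\ge t}\alpha_j\xi(s_j)$ tend to zero.

*The error vanishes.* The second derivative of $\ell_s$ in a direction $\zeta$ is the variance of $\phi(s)^T\zeta_a$ under $a\sim p(\cdot|s;\theta)$, which lies in $[0,R^2\|\zeta\|^2]$. Integrating along a segment gives
$$g(s_t,\theta_t)-\xi(s_t)=H_t(\theta_t-\theta_\pi),$$
where $H_t$ is symmetric with $\lambda I\preceq H_t\preceq MI$ and $M=\lambda+R^2$. For $z_t=\theta_t-\theta_\pi-W_t$, Eq. (3) becomes
$$z_{t+1}=(I-\alpha_tH_t)z_t-\alpha_tH_tW_t.$$
Fix $\eta>0$. For all large $t$ we have $\alpha_tM\le1$ and $M\|W_t\|\le\lambda\eta$, and therefore
$$\|z_{t+1}\|-\eta\le(1-\lambda\alpha_t)\big(\|z_t\|-\eta\big).$$
Since $\sum_t\alpha_t=\infty$, it follows that $\limsup_t\|z_t\|\le\eta$. As $\eta$ was arbitrary, $\theta_t\to\theta_\pi$.

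Independent sampling is the case in which every row of $T$ equals $d_\pi$. For the expected update, replace $g$ by $\nabla L_\pi$, so that $\xi=0$. $\square$

## Appendix C: Proof of Proposition 1

The equation $\nabla L_\pi(\theta_\pi)=0$ gives $\|\theta_\pi\|\le\sqrt2R/\lambda$. So $G$ takes its values in the compact set $\mathcal C$.

Let $x$ be a row vector with $\sum_sx_s=0$ and $\|x\|_1=1$. By irreducibility, the invariant row vectors of $T_\pi$ are the multiples of $d_\pi$, so $x(I-T_\pi)\ne0$. By compactness, there is a $\mu>0$ such that $\|x(I-T_\pi)\|_1\ge\mu$ for all such $x$ and all $\pi\in\mathcal C$. For $\pi,\pi'\in\mathcal C$ we obtain
$$\mu\|d-d'\|_1\le\|(d-d')(I-T)\|_1=\|d'(T-T')\|_1\le|\mathcal A|\,\|\pi-\pi'\|_\infty.$$
Hence $c_D$ is finite.

Neither Lemma 1 nor Lemma 3 uses softness. The proof of Theorem 1 therefore applies on $\mathcal C$, with $\sqrt2R^2c_Dc_\epsilon/\lambda$ in place of $\beta$ in Eq. (7). $\square$
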